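# Nucleus Decomposition Faster Than Clique Enumeration When s ≥ max(2r, 3)

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(r,s)$ nucleus decomposition ranks the $r$-cliques of a graph by repeatedly peeling one that lies in the fewest remaining $s$-cliques. On graphs with $n$ vertices, $m$ edges and arboricity $\alpha$, the best known bound is $O(m\alpha^{s-2})$, the cost of enumerating the $s$-cliques. We show that this enumeration can be avoided. For fixed $s>\max(2r,3)$, we compute all core numbers exactly, on every graph, in deterministic $O(m\alpha^{s-2-\varepsilon})$ time for some $\varepsilon>0$. For $s\ge\max(2r,3)$, we obtain $O(n^{s-\varepsilon})$ and $O(m^{s/2-\varepsilon})$ time. A Monte Carlo version has better exponents, such as $O(n^{3.69})$ expected time for $(r,s)=(2,4)$.

The deterministic algorithm can also maintain a nucleus while $r$-cliques are deleted online. For this decremental problem, the threshold $s=2r$ is sharp under the generalized OMv hypothesis of Jin and Xu. The static problem for $s<2r$ remains open.

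## 1 Introduction

Peeling is a standard way of finding the dense regions of a graph. Sarıyüce et al. [3] unified $k$-cores and $k$-trusses as the $(r,s)$ nucleus decomposition, in which $r$-cliques are peeled according to the number of $s$-cliques that contain them. Shi, Dhulipala and Shun [1] asked whether this can be done in the work needed to enumerate $s$-cliques, and achieved $O(m\alpha^{s-2})$. A graph can have that many $s$-cliques, so no algorithm that visits them all can do better.

However, the output only concerns $r$-cliques, and $s$-cliques can be *counted* polynomially faster than they can be listed [6]. We ask for which $(r,s)$ this advantage survives peeling.

There are three obstacles. First, the surviving $r$-cliques form a hypergraph rather than a graph when $r\ge3$. Recent hyperclique counting algorithms [7, 8] remove this obstacle. Second, fast counting works on large batches, whereas each peel may determine the next. Third, even if any one count can be queried quickly, we must find *which* count has just reached the current threshold, without inspecting every count that changed.

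We handle the second obstacle by recounting around each set of fewer than $r$ vertices whenever many $r$-cliques through it have changed. After fixing $r-1$ vertices, $s-r+1$ free vertices remain, subject to constraints on up to $r$ of them. Fast counting applies when $s-r+1>r$, that is, when $s\ge2r$. For the third obstacle, we observe that an $r$-clique needs exact tracking only when it is close to the threshold, and then it can lose only a few more $s$-cliques. We list just these losses, which are a polynomially small fraction of the enumeration bound.

Write $s_0=\max(2r,3)$ and let $\omega$ be the matrix multiplication exponent. Our contributions are as follows.

- **A deterministic algorithm (Theorem 1).** All core numbers can be computed in $O(n^{s-\varepsilon})$ or $O(m^{s/2-\varepsilon})$ time if $s\ge s_0$, and in $O(m\alpha^{s-2-\varepsilon})$ time if $s>s_0$. The bounds do not depend on the core numbers or on the number of peeling rounds.
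- **A faster Monte Carlo algorithm (Theorem 2).** In the same ranges, the bounds in $n$ and $\alpha$ keep half of the exponent saved by the counting routine. For $r\le2$, they save any constant below $(3-\omega)/2$.
- **A threshold for the decremental problem (Theorem 3).** For $r\ge2$, a nucleus can be maintained under deletions of $r$-cliques in $n^{s-\Omega(1)}$ total time if $s\ge2r$. Under the hypothesis of [19], this is impossible if $s<2r$.
- **An equivalence for trusses (Theorem 4).** The decremental $(2,3)$ problem has a truly subcubic algorithm if and only if integer online matrix-vector multiplication has one.

Our algorithms are sequential and theoretical, and their space can be as large as their running time.

## 2 Related Work

Matula and Beck [5] computed the $(1,2)$ decomposition in linear time. The general bound of Shi et al. [1] matches the clique listing bound of Chiba and Nishizeki [4], and was later extended to the hierarchy of connected nuclei [2]. Like [1], we compute core numbers only.

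The closest earlier work is by Burkhardt, Faber and Harris [9]. They use matrix multiplication to compute truss numbers up to $k$ in $m^{2\omega/(\omega+1)+o(1)}k^{1/(\omega+1)}$ time. Their algorithm lists every triangle that it destroys, and does not beat $m^{3/2}$ when $k$ is about $\sqrt m$. Conte et al. [10] give conditional lower bounds for combinatorial truss algorithms, and Couto and Fernandes [20] give conditional lower bounds for dynamic cores and trusses.

Several of our ingredients have precedents. Buffering updates between matrix products is standard in dynamic algorithms [11]. Matrix products have been used for dynamic clique counting [12] and for eliminating simplicial vertices [13]. Splitting an instance into small pieces and searching only the positive ones appears in [14], and splitting vertices by degree appears in [17]. Section 5 borrows geometrically shrinking slack from distributed threshold monitoring [15], and its sampling lemma follows Dell, Lapinskas and Meeks [16].

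## 3 Preliminaries

**Graph Notation and Definitions.** The graph $G=(V,E)$ is simple and has no isolated vertices, and $r<s$ are constants. We set $g=\max(r,2)$, so that $s_0=r+g$. We fix a vertex order in which the set $N^+(v)$ of later neighbors of each $v$ has size at most $2\alpha$. It can be found in $O(m)$ time [5]. We also use that $\alpha=O(\sqrt m)$ and that the $j$-cliques can be listed in $O(m\alpha^{j-2})$ time for $j\ge2$ [4].

A family $\mathcal F$ of $r$-cliques is ***$c$-stable*** if each member lies in at least $c$ $s$-cliques whose $r$-subsets all belong to $\mathcal F$. A union of $c$-stable families is $c$-stable, and the largest one is the ***$c$-core***. The ***core number*** of an $r$-clique is the largest $c$ for which it is in the $c$-core. This is the quantity computed by peeling in [1].

Core numbers are at most $(2\alpha)^{s-r}$. Indeed, if $v$ is the earliest vertex used by a stable family, then the $s$-cliques supporting a member that contains $v$ lie in $\{v\}\cup N^+(v)$.

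**Model of Computation.** We use the word RAM with $\Theta(\log n)$-bit words. The notation $\tilde O$ hides factors polylogarithmic in $n$. We write w.h.p. for probability at least $1-n^{-C}$, where $C$ is any desired constant.

**Fast Counting.** We use the following result as a black box.

**Fact.** *For every $g\ge2$ there is $\eta\in(0,1]$ with the following property. Let $A_1,\dots,A_g$ be 0/1 arrays, where $A_i$ is indexed by $u\in[b]^{g+1}$ with $u_i$ omitted. Then the $b^g$ sums $\sum_{u_{g+1}}\prod_{i=1}^gA_i(u)$ can be computed deterministically in $O(b^{g+1-\eta})$ time.*

For $g=2$ this is matrix multiplication, and any $\eta<3-\omega$ works. For $g\ge3$, Alman et al. [7, Theorem 1] construct uniform circuits of size $b^{g+1-\Omega(1)}$, with constants in $\mathbb Z[1/2]$, for $\sum_u\prod_{i=1}^{g+1}A_i(u)$. Our sums are its partial derivatives in the entries of $A_{g+1}$, so the Baur–Strassen theorem [21] applies, as in [7, Theorem 3]. We evaluate the circuit modulo an odd number larger than $b$. From now on, $\eta$ denotes this constant for $g=\max(r,2)$.

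## 4 $(r,s)$ Nucleus Decomposition

We give a counting subroutine in Section 4.1, connect it to graphs in Section 4.2, and present the peeling algorithm in Section 4.3.

### 4.1 Lazy Counting

A ***box*** of dimension $k$ and width $b$ consists of $k$ sets of size at most $b$, called its sides, and a fixed binary relation for each pair of sides. A ***tuple*** is an element of the product of the sides that satisfies all the relations. An ***entry*** assigns values to exactly $r$ coordinates. A ***slice*** assigns values to fewer than $r$ coordinates, possibly none.

Each entry is on or off, and can be flipped. The ***count*** of an entry is the number of tuples extending it whose $\binom kr$ entries are all on.

**Lemma 1.** *Let $k\ge r+g$ and $1\le P\le b$. There is a deterministic data structure, called a **counter**, that is initialized in $O(b^{k-\eta})$ time, flips an entry in $O(Pb^{k-r-\eta})$ amortized time, and returns a count in $O(b^{k-r}/P)$ time. It also explicitly maintains an estimate of every count, with error at most $2^rb^{k-r}/P$. If entries are only switched off, no estimate is below its count.*

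*Proof.* Let $\partial(e)$ be the number of tuples extending $e$ whose *other* entries are all on. The count of $e$ is $\partial(e)$ if $e$ is on, and $0$ otherwise. Each entry stores a past value of $\partial(e)$ with a time stamp. Its estimate is this value if it is on, and $0$ otherwise.

*Refreshing a slice.* To refresh a slice on the coordinate set $J$, we recompute $\partial(e)$ and the stamp for all entries $e$ extending it. We claim that this takes $O(b^{k-|J|-\eta})$ time.

Fix the coordinate set $I\supset J$ of $e$. There are $k-|J|\ge g+1$ free coordinates. Select $g+1$ of them, with $I\setminus J$ among the first $g$, and enumerate the values of the others. Each condition in $\partial(e)$ is a relation or an entry on a set other than $I$. It involves at most $g$ coordinates, so it omits a selected one. We can therefore multiply the conditions into arrays $A_1,\dots,A_{g+1}$, where $A_i$ omits the $i$th selected coordinate. We apply the Fact to $A_1,\dots,A_g$, multiply each sum by the corresponding value of $A_{g+1}$, and add it to the entry that it determines. The total time is $O(b^{k-|J|-g-1}\cdot b^{g+1-\eta})$, as claimed. Initialization refreshes the empty slice.

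*Flips.* Each slice keeps a time-stamped log of the flips of entries extending it. When the log of a slice on $J$ has at least $b^{r-|J|}/P$ flips, we refresh the slice and clear its log. A flip enters $O(1)$ logs and is charged $O(Pb^{k-r-\eta})$ in each.

*Queries.* Let $e$ be an entry on $I$. A flip of an entry on $I'$ can affect $\partial(e)$ only if $I'\ne I$ and the two entries agree on $J=I\cap I'$. Then $|J|<r$. Refreshing the slice $e|_J$ renews the stamp of $e$, so every such flip made after that stamp is still in the log of $e|_J$.

This log has fewer than $b^{r-|J|}/P$ flips. A flipped entry with $I\cap I'=J$ shares at most $b^{k-2r+|J|}$ tuples with $e$. Summing over $J\subsetneq I$ gives at most $2^rb^{k-r}/P$ pairs of a relevant flip and a shared tuple, which proves the error bound.

For an exact answer, we merge the relevant flips by time, undo them, and redo them in order. For each, we examine the shared tuples to obtain the change in $\partial(e)$. Reading the logs costs $O(b^r/P)$, which is within the bound since $k\ge2r$. Finally, $\partial(e)$ cannot increase if entries are only switched off. ∎

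**Example.** For $(r,s)=(2,4)$, entries correspond to edges. Refreshing a vertex amounts to counting the triangles at each vertex of its neighborhood, which is a matrix product. For $(2,3)$, the same refresh is a matrix-vector product, and the saving disappears.

### 4.2 Covering the $s$-cliques

We write each $s$-clique as an increasing sequence of vertices. Our boxes have vertex sets as sides, and their relations require the coordinates to be increasing and pairwise adjacent. Either $k=s$, or $k=s-1$ and the sides lie in $N^+(v)$ for an ***apex*** $v$ that is prefixed to every tuple. In both cases, tuples represent $s$-cliques.

Assign to each $r$-subset of the $s$ positions one set of $r$ coordinates that includes its non-apex positions. An entry on these coordinates determines the vertices in those positions. If they form an $r$-clique, the entry ***carries*** it. Each entry carries $O(1)$ cliques. The cliques carried by the entries of a tuple are exactly the $r$-subsets of its $s$-clique, each carried once.

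In a counter ***for*** a family $\mathcal F$, an entry is on if all the cliques it carries are in $\mathcal F$. Summing the counts of the entries that carry $R$ then gives the number of $s$-cliques of the box that contain $R$ and have all their $r$-subsets in $\mathcal F$.

A ***cover*** consists of boxes $B$ of a common dimension $k$ and widths $b_B\ge1$, together with an explicit list $\mathcal L$ of $s$-cliques, such that every $s$-clique occurs exactly once. Let $b=\max_Bb_B$ and $W=b^{k-1}\sum_Bb_B$. Then
$$\sum_Bb_B^{\,k-\gamma}\le Wb^{-\gamma}\qquad(0\le\gamma\le k-1).\tag{1}$$

For a constant $0<\varepsilon\le1/2$, we use three covers.

- **Cover A** has one box for each $v$ with $N^+(v)\ne\emptyset$, with apex $v$ and all sides equal to $N^+(v)$. Its list is empty. Here $k=s-1$ and $Wb^{-\varepsilon}=O(m\alpha^{s-2-\varepsilon})$.
- **Cover B** has one box with all sides equal to $V$, and an empty list. Here $k=s$ and $Wb^{-\varepsilon}=n^{s-\varepsilon}$.
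- **Cover C** has one box, with $k=s$, on the vertices of degree above $D=m^{1/2-\varepsilon/(4s)}$. The other $s$-cliques are listed from their low-degree vertices in $O(mD^{s-2})$ time. Both this time and $Wb^{-\varepsilon}\le(2m/D)^{s-\varepsilon}$ are $O(m^{s/2-\varepsilon/12})$, since $s\ge3$.

Lemma 1 applies to Cover A when $s>s_0$, and to Covers B and C when $s\ge s_0$.

As preprocessing, we build the cover, list the $r$-cliques, and link each to the entries that carry it and the listed cliques that contain it. Adjacency tests and links are handled in batches by radix sort. We also allocate $O(\alpha^{s-r})$ buckets. Since $g\le k-1$ and $\alpha^2=O(m)$, all of this fits within the bound stated for each cover.

### 4.3 Peeling Algorithm

The algorithm has a level $c$, initially $0$. An $r$-clique becomes ***doomed*** when its core number is output, and is ***peeled*** afterwards. An $s$-clique is ***live*** if none of its $r$-subsets is peeled, and $\deg(R)$ is the number of live $s$-cliques containing $R$. Each undoomed clique has a key, which is a lower bound on its degree. Undoomed cliques that are close to the level are ***marked***.

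**Our Algorithm.** Each box has a ***main counter*** for the unpeeled cliques, with $P=b_B^{\eta/2}$. We also store the number $\lambda(R)$ of live listed cliques containing $R$. Let $w(R)$ be the sum of $b_B^{\,k-r-\eta/2}$ over all boxes $B$ and all entries of $B$ that carry $R$. Querying $\deg(R)$, or removing $R$ from the main counters, costs $O(1+w(R))$ amortized time. By (1),
$$\sum_Rw(R)=O(Wb^{-\eta/2}).\tag{2}$$

Let $\Delta(R)=\lceil2^rw(R)\rceil$. The key of an unmarked, undoomed clique is $\lambda(R)$, plus the estimates of its entries, minus $\Delta(R)$. By Lemma 1,
$$\deg(R)-\Delta(R)\le\operatorname{key}(R)\le\deg(R).\tag{3}$$

The key of a marked clique is its exact degree. To maintain it, we cut every side of every box into pieces of size at most $a=\lceil b^{\eta/(4k)}\rceil$. This divides the boxes into ***tiles***, which are boxes of width $a$. Each tile has two counters with $P=a^{\eta/2}$: one for the unpeeled cliques, and one for the unpeeled, unmarked cliques. The two counts of an entry differ exactly when some live tuple extending it contains a marked clique.

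**Algorithm 1: LAZY-NUCLEUS**

```
 1  c ← 0
 2  while some r-clique is unpeeled:
 3      if some undoomed R has key(R) ≤ c:  INSPECT(R)
 4      else if some doomed R is unpeeled:  PEEL(R)
 5      else:                               c ← c + 1

 6  DOOM(R):     unmark R, declare it doomed, and output c for R
 7  INSPECT(R):  key(R) ← deg(R), using the main counters
 8               if key(R) ≤ c then DOOM(R), else mark R

 9  PEEL(R):
10      for each live listed S ⊃ R and each undoomed R' ⊂ S:
11          decrement λ(R') and key(R')
12      for each tile entry e that carries R:
13          if the two counts of e differ:
14              for each live tuple S of the tile extending e,
                and each marked R' ⊂ S:
15                  decrement key(R'); if key(R') ≤ c then DOOM(R')
16      remove R from all counters, and pass changes in the main
        estimates on to the keys of unmarked, undoomed cliques
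```

We first isolate the correctness argument, which Section 5 uses again.

**Lemma 2.** *Lines 1–5 output the correct core numbers if the following hold.*

1. *On Line 2, every undoomed $R$ has $\operatorname{key}(R)\le\deg(R)$.*
2. *Just before $R$ is doomed, at most $c$ of the $s$-cliques containing it have no doomed $r$-subset.*

*Proof.* When Line 5 raises the level to $c+1$, every unpeeled clique is undoomed and has degree above $c$. These cliques form a $(c+1)$-stable family. Hence a clique doomed at level $c$ has core number at least $c$. Conversely, if a member of the $(c+1)$-core were doomed at level at most $c$, then the first member to be doomed would violate the second condition. ∎

**Theorem 1.** *Let $\varepsilon=\eta^2/(8s)$. If $s\ge\max(2r,3)$, then LAZY-NUCLEUS computes all $(r,s)$ core numbers deterministically, in $O(n^{s-\varepsilon})$ time with Cover B and in $O(m^{s/2-\varepsilon/12})$ time with Cover C. If $s>\max(2r,3)$, it does so in $O(m\alpha^{s-2-\varepsilon})$ time with Cover A.*

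*Proof.* We first show correctness. Suppose that $R'$ stays marked throughout PEEL($R$), and consider a live $s$-clique containing both $R$ and $R'$. Either it is listed, or it extends exactly one tile entry that carries $R$. In the latter case the test on Line 13 succeeds for that entry. Thus $\operatorname{key}(R')$ is decremented exactly once for this clique, and marked keys remain exact. Together with (3), this gives the first condition of Lemma 2. The second condition is immediate on Line 8. It holds on Line 15 because the decrements made so far correspond to distinct live cliques containing the doomed clique $R$.

We now bound the time. We keep undoomed cliques in buckets by key. Keys below $c$ go in bucket $c$, and keys above the bound on core numbers go in an overflow bucket. Each key change then takes $O(1)$ time. Listed cliques cost $O(|\mathcal L|)$ in total. A clique is inspected at most twice, since a second inspection dooms it. By (2), the main counters therefore cost $O(Wb^{-\eta/2})$, including the key changes that they cause.

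Since $a^k=O(b)$, the number of tiles is at most $\sum_B\lceil b_B/a\rceil^k=O(W/a^k)$. Each $r$-clique is marked, unmarked and peeled at most once, so each tile entry is flipped and queried $O(1)$ times. By Lemma 1, a tile costs $O(a^{k-\eta/2})$. All tiles together cost $O(Wa^{-\eta/2})=O(Wb^{-\eta^2/(8k)})$.

It remains to bound the scans on Line 14. Each examines at most $a^k=O(b^{\eta/4})$ candidate tuples and executes Line 15 at least once. When $R'$ is marked, (3) shows that its degree is at most $c+\Delta(R')$. The level never falls, so Line 15 is executed for $R'$ at most $\Delta(R')$ times before $R'$ is doomed and unmarked. By (2), there are $O(Wb^{-\eta/2})$ scans, which cost $O(Wb^{-\eta/4})$ in total.

Beyond preprocessing and constant time per $r$-clique and per level, the time is thus $O(Wb^{-\varepsilon}+|\mathcal L|)$. The bounds in Section 4.2 complete the proof. ∎

**Discussion.** When $s$ is much larger than $r$, even a fast recount after every peel beats enumeration. The purpose of the logs and tiles is to reach $s=2r$. At that value, dense graphs have as many pairs of $r$-cliques as $s$-cliques, up to a constant factor. We cannot then afford even constant time for each count changed by each peel.

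## 5 Improving the Exponent by Sampling

The exponent in Theorem 1 is small because a marked clique is notified of every loss. We now notify it only of a sample of its losses. We need a faster way to find marked cliques, and samples that are themselves boxes.

### 5.1 Finding Marked Cliques

**Lemma 3.** *A box of width $b$ and dimension $k\ge r+g$ has a deterministic **finder**, initialized in $\tilde O(b^{k-\eta/2})$ time, with two operations. An update records a change in the cliques carried by one entry. A search returns a live tuple that extends a given entry and contains a marked clique, if there is one. Each operation takes $\tilde O(b^{k-r-\eta/2})$ amortized time.*

*Proof.* Round $b$ up to a power of two. For each $0\le j\le\lfloor(\eta/2)\log_2b\rfloor$, halve every side $j$ times. On each of the $2^{jk}$ resulting boxes, which have width $b_j=b/2^j$, keep the same two counters as for a tile, with $P_j=b^{\eta/2}/2^j$. Note that $1\le P_j\le b_j$.

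Initializing depth $j$ costs $O(2^{j\eta}b^{k-\eta})=O(b^{k-\eta/2})$. An entry occurs in at most $2^{j(k-r)}$ boxes at this depth. Since $\eta\le1$, updating it there costs
$$O\big(2^{j(k-r)}P_jb_j^{\,k-r-\eta}\big)=O(b^{k-r-\eta/2}).$$

To search, we start at depth $0$ and repeatedly descend to a child in which the two counts differ. This takes $O(1)$ queries per depth, each costing $O(b_j^{\,k-r}/P_j)=O(b^{k-r-\eta/2})$. At the last depth $P_j<2$, so a full scan fits in the same bound. ∎

### 5.2 Sampling $s$-cliques

Let $L=\lfloor\log_2n\rfloor+1$. A ***sample*** with exponents $j_1,\dots,j_s\in\{0,\dots,L-1\}$ is a product $U_1\times\dots\times U_s$, where each vertex joins each $U_i$ independently with probability $2^{-j_i}$.

**Lemma 4 (cf. [16]).** *For every nonempty $\mathcal D\subseteq V^s$, there are exponents with $2^{j_1+\dots+j_s}\ge|\mathcal D|/(2L)^s$ for which a sample meets $\mathcal D$ with probability at least $2^{-s}$.*

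*Proof.* We use induction on $s$, the case $s=0$ being trivial. Group the prefixes of length $s-1$ by the range $[2^j,2^{j+1})$ containing their number of extensions in $\mathcal D$. Some group $\mathcal D'$ has $2^{j+1}|\mathcal D'|\ge|\mathcal D|/L$. Set $j_s=j$ and apply induction to $\mathcal D'$. Given a sampled prefix in $\mathcal D'$, one of its extensions is sampled with probability at least $1-1/e>1/2$. ∎

For every power of two $\sigma\le n^s$, called a ***scale***, we draw $\Theta(\log n)$ independent samples for each choice of exponents with $2^{j_1+\dots+j_s}\ge\sigma/(2L)^s$. There are $\tilde O(1)$ samples in total, and they have two properties.

- (S1) Any fixed set of at least $\sigma$ $s$-cliques meets a sample of scale $\sigma$ w.h.p.
- (S2) Any fixed $s$-clique lies in a sample of scale $\sigma$ with probability $\tilde O(1/\sigma)$.

### 5.3 The Sampled Algorithm

SAMPLED-NUCLEUS keeps the main counters and replaces the tiles. For each sample and each box $B$, it keeps a finder of width $b_B$ on the box whose sides are intersected with the corresponding sets $U_i$. The finder is omitted if $B$ has an apex outside $U_1$. Marks are now specific to a scale. All keys start at $0$ and are kept in a heap. We change Algorithm 1 as follows.

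- INSPECT($R$) computes the ***slack*** $x=\deg(R)-c$ and dooms $R$ if $x\le0$. Otherwise, let $\sigma$ be the largest power of two that is at most $\max(1,x/2)$. We mark $R$ at scale $\sigma$ only, and set $\operatorname{key}(R)=\deg(R)-\sigma+1$.
- In place of Lines 12–15, PEEL($R$) searches each finder entry that carries $R$ until the search fails. Each marked clique found gets an ***alarm***, which unmarks it and sets its key to $0$.
- Line 16 also updates the finders, and estimates no longer affect keys.
- Line 4 selects the doomed, unpeeled clique with the smallest identifier.

**Theorem 2.** *Under the respective conditions on $s$ in Theorem 1, SAMPLED-NUCLEUS computes all core numbers w.h.p., in expected time $\tilde O(n^{s-\eta/2})$, $\tilde O(m^{s/2-\eta/24})$ and $\tilde O(m\alpha^{s-2-\eta/2})$ with Covers B, C and A.*

*Proof.* Consider the *reference run*, which peels the clique of smallest identifier among those of degree at most $c$, and raises $c$ when there is none. It does not depend on the samples. By (S1) and a union bound, the following event holds w.h.p. For every $R$, every scale $\sigma$, and every interval of the reference run in which at least $\sigma$ unlisted $s$-cliques containing $R$ die, one of them lies in a sample of scale $\sigma$.

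Under this event, the algorithm follows the reference run by induction. If $R$ has had no alarm since it was last marked at scale $\sigma$, then it has lost at most $\sigma-1$ unlisted cliques. Its listed losses are subtracted explicitly, so its key is at most its degree. Hence, whenever Line 4 is reached, the doomed, unpeeled cliques are exactly the unpeeled cliques of degree at most $c$. The next step is therefore that of the reference run, and Lemma 2 gives correctness.

We next count the inspections of $R$. Its slack never increases. An inspection that finds slack $x>0$ has $x<4\sigma$ and leaves $\operatorname{key}(R)-c\ge\sigma$. If the next inspection is not caused by an alarm, then listed losses and increases of $c$ have consumed at least $\sigma>x/4$ of the slack. There are thus $O(\log n)$ such inspections.

At most one alarm of $R$ occurs during a peel that leaves it with nonpositive slack. Every other alarm at scale $\sigma$ occurs during a peel that starts with slack below $4\sigma$ and ends with positive slack. In the reference run, these peels destroy a fixed set of fewer than $4\sigma$ cliques containing $R$. Each alarm uses a different sampled clique from this set. By (S2), the expected number of sampled cliques in these sets, over all scales, is $\tilde O(1)$.

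An inspection, a change of mark, or the removal of $R$ costs $\tilde O(1+w(R))$. So do all the failed searches in PEEL($R$). A successful search in a box $B$ costs $\tilde O(b_B^{\,k-r-\eta/2})$. We charge it to the alarmed clique $R'$. Since an entry of $B$ carries $R'$, the charge is $\tilde O(w(R'))$.

By (1) and (2), the expected time is $\tilde O(Wb^{-\eta/2}+|\mathcal L|)$, plus the preprocessing bound times a polylogarithmic factor. The algorithm always halts in polynomial time, so the failure event contributes negligibly. We conclude by taking $\varepsilon=\eta/2$ in Section 4.2. ∎

For $(2,4)$, this gives any exponent above $(5+\omega)/2$. The time is $O(n^{3.69})$ using $\omega<2.372$ [22], and $O(n^{3.63})$ using the recently announced $\omega\le9/4$ [23].

## 6 The Threshold $s=2r$

In the ***decremental $(r,s)$ problem***, we are given $G$ and $c\ge1$, and then $r$-cliques are deleted online. We must maintain the largest $c$-stable family with no deleted member, reporting the cliques that leave it after each deletion. For $r=2$, these are ordinary edge deletions. Total time includes preprocessing.

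### 6.1 General $r$ and $s$

In the ***OuMv$_h$ problem***, we are given $M\subseteq[N]^h$ and then $N$ online queries. Each asks whether a product $U_1\times\dots\times U_h$ meets $M$. Jin and Xu [19] hypothesize that for every fixed $h\ge2$, no randomized algorithm takes $N^{h+1-\Omega(1)}$ total time. For $h=2$, this is equivalent to the OMv hypothesis [18].

**Theorem 3.** *The bounds of Theorem 1, under the same conditions on $s$, hold for the total time of the decremental problem. If instead $r<s<2r$, then an $n^{s-\Omega(1)}$-time algorithm for the decremental problem, even with $c=1$, solves OuMv$_h$ in $N^{h+1-\Omega(1)}$ time for $h=\lceil r/(2r-s)\rceil$. In particular, it refutes the OMv hypothesis if $s\le3r/2$.*

*Proof.* For the upper bound, run Algorithm 1 with the level fixed at $c-1$. In place of Line 5, wait for a deletion, and doom the deleted clique if it is undoomed. Whenever the algorithm waits, the unpeeled cliques form a $c$-stable family with no deleted member. As in Lemma 2, no member of the largest such family has been doomed. The time analysis is unchanged.

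For the reduction, let $p=s-r$, and write $r=p_1+\dots+p_h$ with $1\le p_i\le2r-s$. Let $d=\lfloor N^{1/s}\rfloor$. Cut the queries into batches of size $d^p$, and cut the $i$th coordinate into ranges of size $d^{p_i}$, padding as needed. For every batch and every choice of ranges, start an instance on the complete $s$-partite graph with parts of size $d$. There are $O(N^{h+1}/d^s)$ instances.

A choice $t$ of one vertex from each of the first $p$ parts names a query of the batch. The other $r$ parts form $h$ groups, and a choice from the $p_i$ parts of group $i$ names an element of the $i$th range. We first delete the $r$-cliques on these $r$ parts that name points outside $M$.

When query $t$ arrives, we consider each $i$ and each element $x\notin U_i$ of the $i$th range, and delete all $r$-cliques containing $t\cup x$. Since $|t\cup x|=p+p_i\le r$, this destroys exactly the $s$-cliques containing $t\cup x$. The surviving $s$-cliques through $t$ now correspond to the points of $M\cap(U_1\times\dots\times U_h)$ in the chosen ranges.

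The $1$-core consists of the $r$-subsets of the surviving $s$-cliques. So the answer is yes exactly when, in some instance, an $r$-clique containing $t$ remains in the $1$-core. We read this off from the reported cliques. Each instance costs $d^{s-\Omega(1)}+O(d^r)$, which gives the claim. For a randomized algorithm, we take majorities over $O(\log N)$ copies. ∎

### 6.2 Trusses

In ***integer OMv***, we are given an $N\times N$ 0/1 matrix $M$ and then $N$ online 0/1 vectors $v$, and we must return each $Mv$ over the integers.

**Theorem 4.** *The decremental $(2,3)$ problem has an $n^{3-\Omega(1)}$-time algorithm if and only if integer OMv has an $N^{3-\Omega(1)}$-time algorithm. In that case, all truss numbers of a graph can also be computed in $n^{3-\Omega(1)}$ time.*

*Proof.* Suppose that integer OMv takes $O(N^{3-\delta})$ total time, where $0<\delta\le1$. Theorems 1 and 3 with Cover B need the condition $k\ge r+g$ only for Lemma 1, and each of their counters receives $O(b^2)$ flips. It therefore suffices to prove that lemma for $k=3$, $r=2$ and $\eta=\delta/2$, with this many flips.

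Any two coordinate pairs intersect, so the empty slice needs no log. We initialize by refreshing all one-vertex slices. For each pair of sides, form the 0/1 matrix of the entries that are on and satisfy the relation. A refresh of a one-vertex slice consists of two products of such a matrix, or its transpose, with a 0/1 vector.

We run integer OMv on a snapshot of each matrix and its transpose, restarting after $b$ products or $b^{2-\delta/2}$ flips. Each answer is corrected for the flips since the snapshot. Then $Q$ products cost
$$O\big((Q/b+b^{\delta/2})\,b^{3-\delta}+Qb^{2-\delta/2}\big)=O(b^{3-\eta}+Qb^{2-\eta}),$$
which is the refresh bound needed in Lemma 1. If the OMv algorithm is randomized, we take majorities over $O(\log n)$ copies. Its queries are fixed as long as its answers are correct.

Conversely, let $c=N+1$. Take independent sets $T,X,Y$ of size $N$ and $Z$ of size $c$. Join $T$ completely to $X\cup Y\cup Z$, join $Z$ completely to $Y$, and join $x\in X$ to $y\in Y$ when $M[y,x]=1$. Add a $(c+1)$-clique joined to $T\cup X\cup Z$, and another joined to $Y\cup X\cup Z$.

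We only delete edges between $T$ and $X\cup Z$. Every remaining edge that is not between $T$ and $Y$ lies in an intact clique of size at least $c+2$, so it stays in the $c$-core. An edge $ty$ is therefore in the $c$-core exactly when $t$ and $y$ have at least $c$ common neighbors.

For the $t$th vector $v$, delete the edges $tx$ with $v_x=0$. Now $t$ and $y$ have $(Mv)_y+c$ common neighbors. Then delete the edges from $t$ to $Z$ one at a time. The edge $ty$ leaves at deletion number $(Mv)_y+1$, which reveals $Mv$. ∎

## 7 Conclusion

Exact nucleus decomposition is polynomially faster than worst-case $s$-clique enumeration whenever $s\ge\max(2r,3)$, and it beats the arboricity bound when the inequality is strict. For the decremental problem, the threshold $s=2r$ is conditionally sharp. Our lower bounds rely on online deletions, so the static problem for $s<2r$, including $(2,3)$ and $(3,4)$, remains open. We also leave open the arboricity bound at $s=\max(2r,3)$, and whether our running times can be combined with the space and span of [1].

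## References

1. J. Shi, L. Dhulipala, J. Shun. Theoretically and practically efficient parallel nucleus decomposition. arXiv:2111.10980.
2. J. Shi, L. Dhulipala, J. Shun. Parallel algorithms for hierarchical nucleus decomposition. arXiv:2306.08623.
3. A. E. Sarıyüce, C. Seshadhri, A. Pinar, Ü. V. Çatalyürek. Finding the hierarchy of dense subgraphs using nucleus decompositions. WWW 2015.
4. N. Chiba, T. Nishizeki. Arboricity and subgraph listing algorithms. SIAM J. Comput., 1985.
5. D. Matula, L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. J. ACM, 1983.
6. J. Nešetřil, S. Poljak. On the complexity of the subgraph problem. Comment. Math. Univ. Carolin., 1985.
7. J. Alman, B. Li, N. Pant, K. Pratt, R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082.
8. N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880.
9. P. Burkhardt, V. Faber, D. G. Harris. Bounds and algorithms for graph trusses. arXiv:1806.05523.
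10. A. Conte, R. Grossi, A. Marino, L. Versari. Efficient estimation of graph trussness. arXiv:2010.00967.
11. C. Demetrescu, G. F. Italiano. Fully dynamic transitive closure: breaking through the $O(n^2)$ barrier. FOCS 2000.
12. L. Dhulipala, Q. C. Liu, J. Shun, S. Yu. Parallel batch-dynamic $k$-clique counting. APOCS 2021.
13. J. Nogler, A. Totschnig, V. Vassilevska Williams. Asteroidal triples and friends in (likely necessary) matrix multiplication time. arXiv:2610.22133.
14. V. Vassilevska Williams, R. Williams. Subcubic equivalences between path, matrix, and triangle problems. J. ACM, 2018.
15. G. Cormode, S. Muthukrishnan, K. Yi. Algorithms for distributed functional monitoring. SODA 2008.
16. H. Dell, J. Lapinskas, K. Meeks. Approximately counting and sampling small witnesses using a colourful decision oracle. SODA 2020.
17. N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. Algorithmica, 1997.
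18. M. Henzinger, S. Krinninger, D. Nanongkai, T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. STOC 2015.
19. C. Jin, Y. Xu. Tight dynamic problem lower bounds from generalized BMM and OMv. STOC 2022.
20. Y. S. Couto, C. G. Fernandes. Hardness of dynamic core and truss decompositions. arXiv:2509.13584.
21. W. Baur, V. Strassen. The complexity of partial derivatives. Theoret. Comput. Sci., 1983.
22. V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. New bounds for matrix multiplication: from alpha to omega. SODA 2024.
23. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
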